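# Generic incomparability in quantum resource theories: a universal bound and its sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a resource theory in dimension $n$ whose free states are the mixtures of a spanning family of pure states, and allow every channel that preserves the free set. Let $L$ be the description length of the family: the logarithm of its cardinality, or of a suitable covering number. We prove that one random pure state can be converted into another with probability at most $C\exp(-c\log n/\log L)$. For random states of rank $r$ the same holds with $rL$ in place of $L$. This gives generic incomparability for coherence under maximally incoherent operations, magic, fermionic non-Gaussianity, and entanglement among a growing number of parties. For large $n$ and $(\log n)^{16}\le L\le n$ we construct theories that attain the pure-state bound, up to the constant in the exponent. Description length alone therefore forces generic incomparability exactly when $L=n^{o(1)}$.

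## I. Introduction

A resource theory orders quantum states according to the conversions that can be performed for free. Nielsen [1] conjectured that two random bipartite pure states of large dimension are almost never comparable under local operations and classical communication (LOCC). Cunden, Facchi, Florio and Gramegna [2] proved the analogous statement for coherence, under incoherent, strictly incoherent and dephasing-covariant operations. Their motivating question was whether such *generic incomparability* is a feature of resource theories in general. They left open the case of maximally incoherent operations (MIO), and that of mixed states.

Jain, Kwan and Michelen [3] have since proved Nielsen's conjecture, together with a polynomial bound for the problem of [2]. Upper-triangular majorization was solved exactly in [4]. All these results use a majorization criterion and the known distribution of the vectors being compared. Most resource theories offer neither.

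Two other lines of work are related. Generic pure states of five or more parties of equal dimension are isolated under LOCC [5], but isolation disappears once all separability-preserving channels are allowed [6]. No nontrivial quantum resource theory of dimension at least three is totally ordered [7], but this does not measure the volume of the incomparable pairs. A volume statement needs some hypothesis: in the theory of purity, all pure states are interconvertible.

Here we answer the question of [2] for theories generated by a spanning family of free pure states, in terms of the size of that family. Let $p(n,N)$ be the supremum of the conversion probability between two random pure states, over all theories on $\mathbb C^n$ generated by at most $N$ such states. We show that

$$
p(n,N)=\exp\left[-\Theta\left(\frac{\log n}{\log\log N}\right)\right]\qquad\text{for }(\log n)^{16}\le\log N\le n,\quad n\text{ large}. \tag{1}
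$$

The upper bound needs no symmetry and no criterion for convertibility. It extends to continuous families and to mixed states of small rank.

As in [3], we look for many monotones with nearly independent fluctuations. Ours are the distances to the dilates of a convex body. For pure states they are closely related to the distillation monotones of [8]. A normal approximation for one such distance was obtained in [9] from second-order Poincaré inequalities [10]. The new point is that the number of facets of the body controls the variances and covariances at all scales at once.

Section II introduces the theories and the monotones, and Section III studies their fluctuations. Section IV contains the main theorems and their applications, and Section V some final remarks. Two longer proofs are in the appendices. Throughout, $c$ and $C$ denote positive absolute constants, and $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm. The operator and trace norms are $\|\cdot\|$ and $\|\cdot\|_1$.

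## II. Resource theories generated by pure states

### A. Free states and free operations

Let $n\ge3$, and let $V$ be a compact set of unit vectors that spans $\mathbb C^n$. The set of free states is $\mathcal F=\operatorname{conv}\{vv^\dagger:v\in V\}$.

**Definition 1.** A quantum channel $\mathcal E$ on $\mathbb C^n$ is *free* if $\mathcal E(\mathcal F)\subset\mathcal F$. We write $\rho\to\rho'$ if $\mathcal E(\rho)=\rho'$ for some free channel.

This is the largest possible class of free operations, so our upper bounds hold for every other choice. Since $V$ spans, the number $\lambda=\max_{\sigma\in\mathcal F}\lambda_{\min}(\sigma)$ lies in $(0,1/n]$. It equals $1/n$ when the maximally mixed state is free.

**Definition 2.** The *description length* $L(V)$ is the least value of $\log\#V_0$ over subsets $V_0\subset V$ such that every $v\in V$ is, up to a phase, within distance $\lambda^2$ of an element of $V_0$.

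Such a set $V_0$ spans. Indeed, a unit vector $x\perp V_0$ would satisfy $x^\dagger\sigma x\le\lambda^4<\lambda$ for all $\sigma\in\mathcal F$. Hence

$$\log n\le L(V)\le\log\#V .$$

### B. A necessary condition for convertibility

On $n\times r$ complex matrices define the norm

$$\|X\|_V=\max_{\sigma\in\mathcal F}\|\sigma^{1/2}X\|_1=\max_{\sigma\in\mathcal F}\operatorname{tr}\sqrt{X^\dagger\sigma X},$$

and let $B_V$ be its unit ball. Note that $\|X\|_V\ge\sqrt\lambda\,|X|$. For $r=1$ we have $\|x\|_V=\max_{v\in V}|v^\dagger x|$.

**Lemma 1.** Let $X,Y$ be $n\times r$ matrices, with $Y$ of rank $r$. If $\mathcal E(XX^\dagger)=YY^\dagger$ for a free channel $\mathcal E$, then

$$\operatorname{dist}(X,tB_V)\le\operatorname{dist}(Y,tB_V)\qquad\text{for all }t>0,$$

where the distance is Euclidean.

*Proof.* Let $K_\alpha$ be Kraus operators of $\mathcal E$. From $\sum_\alpha K_\alpha XX^\dagger K_\alpha^\dagger=YY^\dagger$ we get $K_\alpha X=YM_\alpha$, for $r\times r$ matrices with $\sum_\alpha M_\alpha M_\alpha^\dagger=I$. Put $T(Z)=\sum_\alpha K_\alpha^\dagger ZM_\alpha$. Then $T(Y)=X$, and

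$$|T(Z)|^2\le\sum_\alpha|ZM_\alpha|^2=|Z|^2 .$$

It remains to show that $T(B_V)\subset B_V$. Take $\sigma\in\mathcal F$ and an $n\times r$ matrix $U$ with $\|U\|\le1$. Form the block rows $A=(K_\alpha\sigma^{1/2}U)_\alpha$ and $M=(M_\alpha)_\alpha$. They satisfy $AA^\dagger\le\mathcal E(\sigma)$ and $\|M\|=1$. Therefore

$$|\operatorname{tr}(U^\dagger\sigma^{1/2}T(Z))|=|\operatorname{tr}(A^\dagger ZM)|\le\|A^\dagger Z\|_1\le\operatorname{tr}\sqrt{Z^\dagger\mathcal E(\sigma)Z}\le\|Z\|_V .$$

Maximizing over $U$ and $\sigma$ completes the proof. ∎

**Lemma 2.** There is a symmetric polytope $B$ with at most $\exp(Cr^3L(V))$ facets such that $(1-2n^{-3/2})B\subset B_V\subset B$.

*Proof.* The matrix $X^\dagger\sigma X$ lies in a real space of dimension $r^2$. By Carathéodory's theorem, the maximum defining $\|X\|_V$ is attained at a mixture of $R=r^2+1$ free pure states. It then equals $\|A^\dagger X\|_1$, where $A$ has columns $\sqrt{p_l}\,v_l$. Replacing each $v_l$ by a nearby element of $V_0$ changes this number by at most

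$$\lambda^2|X|\le n^{-3/2}\|X\|_V .$$

Fix one of the $e^{RL(V)}$ tuples from $V_0$. The maximum over $(p_l)$ is a seminorm of $X$, bounded by $\|X\|_V$, which depends only on $2Rr$ real linear forms. Take an $n^{-2}$-net of its dual unit ball. This gives at most $(3n^2)^{2Rr}$ linear functionals whose largest modulus approximates the seminorm from below, within a factor $1-n^{-2}$.

Let $B$ be the set where all these functionals, for all tuples, have modulus at most one. The inclusions follow, and so does the count, because $L(V)\ge\log n$. ∎

## III. Random states

A *random state of rank* $r\le n$ is $\rho=gg^\dagger/|g|^2$, where $g$ is a standard Gaussian vector of $\mathbb C^{n\times r}\cong\mathbb R^D$, $D=2nr$. For $r=1$ this is the unitarily invariant measure on pure states.

Let $B\subset\mathbb R^D$ be any symmetric convex body. Let $w_t(x)$ be $x$ minus its nearest point in $tB$, and put

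$$h_t(x)=|w_t(x)|^2=\operatorname{dist}(x,tB)^2 .$$

We use some standard properties of metric projections. The function $h_t$ is even and convex, $\nabla h_t=2w_t$, and $w_t$ is 1-Lipschitz. The Jacobian $J_t$ of $w_t$ is thus symmetric, with $0\le J_t\le I$, almost everywhere. Also $\langle x,w_t(x)\rangle\ge h_t(x)$, since $0\in B$. Define

$$H_t=\mathbb E\,h_t(g),\qquad \kappa_t=\mathbb E\langle g,w_t(g)\rangle=\mathbb E\operatorname{tr}J_t(g),$$

where the last equality is Gaussian integration by parts. Then $0<H_t\le\kappa_t$, and $H_t$ decreases continuously from $D$ to $0$.

**Lemma 3.** For all $s,t>0$,

$$\operatorname{Var}h_t(g)\ge\frac{2H_t^2}{\kappa_t},\qquad 0\le\operatorname{Cov}\big(h_s(g),h_t(g)\big)\le2\kappa_s .$$

*Proof.* Let $a_p$ be the inner product of the degree-$p$ Hermite components of $h_s$ and $h_t$. By evenness $a_1=0$, so the covariance is $\sum_{p\ge2}a_p$. Let $g_u=ug+\sqrt{1-u^2}\,g'$, with $g'$ an independent copy of $g$. Then

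$$4\,\mathbb E\operatorname{tr}\big(J_s(g)J_t(g_u)\big)=\sum_{p\ge2}p(p-1)u^{p-2}a_p ,\qquad 0\le u\le1.$$

The left side lies in $[0,4\kappa_s]$. Integrating against $(1-u)\,du$ gives the covariance bound.

For $s=t$ we have $a_p\ge0$, $\sum pa_p=\mathbb E|\nabla h_t|^2=4H_t$, and $\sum p(p-1)a_p\le4\kappa_t$. Hence $\sum p^2a_p\le8\kappa_t$. By Cauchy–Schwarz, $16H_t^2\le8\kappa_t\operatorname{Var}h_t$. ∎

Both bounds are useful when $\kappa_t/H_t$ is small. The next lemma controls this ratio, independently of the dimension and the shape of the polytope. The relation between $\operatorname{tr}J_t$ and the dimension of a face is familiar from constrained regression [11].

**Lemma 4.** If $B$ is a polytope with $M$ facets and $H_t\ge1$, then $\kappa_t\le(4\log(3M)+3)H_t$.

*Proof.* For almost every $x$, the matrix $J_t(x)$ is the orthogonal projection onto the span of the normal cone of $tB$ at the point nearest to $x$. This subspace contains $w_t(x)$, and it is spanned by $\operatorname{tr}J_t(x)$ facet normals. There are at most $M^k$ such subspaces of dimension $k$.

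For a fixed projection $P$ of rank $k$, we have $\mathbb E\,e^{|Pg|^2/4}=2^{k/2}$. Summing over all the subspaces,

$$\mathbb E\exp\Big(\tfrac14|J_t(g)g|^2-\log(3M)\operatorname{tr}J_t(g)\Big)\le\sum_{k\ge0}\Big(\frac{\sqrt2}{3}\Big)^k<2 .$$

Jensen's inequality and $\kappa_t\ge1$ give $\mathbb E|J_t(g)g|^2\le(4\log(3M)+3)\kappa_t$. Finally,

$$\kappa_t^2=\big(\mathbb E\langle J_t(g)g,w_t(g)\rangle\big)^2\le(4\log(3M)+3)\,\kappa_tH_t .\qquad∎$$

The following proposition turns small correlations into a small probability. It is proved in Appendix A.

**Proposition 1.** Let $B\subset\mathbb R^D$ be a symmetric convex body and $t_1,\dots,t_m>0$. Write $h_i,H_i,\kappa_i$ for the quantities at $t_i$. Suppose that the correlation matrix $\Sigma$ of $(h_i(g))_{i\le m}$ satisfies $\|\Sigma-I\|\le1/3$. Suppose also that, for some $\Lambda\ge1$, some $\varepsilon>0$ and all $i$,

$$\kappa_i\le\Lambda H_i,\qquad H_i\ge\Lambda^2/\varepsilon^2,\qquad\kappa_i^3\le\varepsilon^2DH_i^2 . \tag{2}$$

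If $x,x'$ are independent and uniform on the sphere of radius $\sqrt D$, then

$$P\big(h_i(x)\le h_i(x')+1\text{ for all }i\big)\le(3/4)^m+Cm^2\sqrt\varepsilon .$$

## IV. Volume of the set of convertible states

### A. The universal bound

**Theorem 1.** Let $V$ be a compact spanning set of unit vectors in $\mathbb C^n$, $n\ge3$, with description length $L$. If $\rho,\rho'$ are independent random states of rank $r$, then

$$P(\rho\to\rho')\le C\exp\left(-c\,\frac{\log n}{\log(rL)}\right).$$

*Proof.* Take the polytope $B$ of Lemma 2. By Lemma 4 there is $\Lambda=Cr^3L\ge7$ such that $\kappa_t\le\Lambda H_t$ whenever $H_t\ge1$. We may assume $\Lambda\le D^{1/100}$, since otherwise $\log n/\log(rL)$ is bounded by an absolute constant. In particular, $8r\le\sqrt n$.

Write $\rho=xx^\dagger/D$ and $\rho'=x'x'^\dagger/D$, with $x,x'$ as in Proposition 1. The point of $tB$ nearest to $x'$ has norm at most $\sqrt D$, and multiplying it by $1-2n^{-3/2}$ brings it into $tB_V$. The squared distances from $x'$ to the two bodies therefore differ by at most $4n^{-3/2}D\le1$. By Lemma 1, almost surely, $\rho\to\rho'$ implies

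$$h_t(x)\le\operatorname{dist}(x,tB_V)^2\le\operatorname{dist}(x',tB_V)^2\le h_t(x')+1\qquad\text{for all }t.$$

Set $m=\lfloor\log D/(24\log\Lambda)\rfloor$. By continuity we can choose $t_1,\dots,t_m$ with

$$H_i=D^{1/4}\Lambda^{6(i-1)}\in[D^{1/4},D^{1/2}].$$

For $i<j$, Lemma 3 gives

$$0\le\Sigma_{ij}\le\frac{2\Lambda H_i}{2\sqrt{H_iH_j}/\Lambda}=\Lambda^{2-3(j-i)} .$$

Hence $\|\Sigma-I\|\le2\Lambda^2/(\Lambda^3-1)\le1/3$. Conditions (2) hold with $\varepsilon=D^{-1/10}$, so

$$P(\rho\to\rho')\le(3/4)^m+C(\log D)^2D^{-1/20}.$$

Since $\log\Lambda\le C\log(rL)$ and $D\ge n$, the theorem follows. ∎

### B. Coherence, magic and entanglement

**Corollary 1.** Let $\psi,\psi'$ be independent random pure states, and allow all channels that preserve the free states. Then $P(\psi\to\psi')$ obeys the following bounds, where $q,K,d\ge2$.

| Free pure states | $n$ | Bound |
|---|---|---|
| An orthonormal basis (MIO) | any | $Cn^{-c}$ |
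| Stabilizer states | $2^q$ | $Ce^{-cq/\log q}$ |
| Fermionic Gaussian states of either parity | $2^q$ | $Ce^{-cq/\log q}$ |
| States prepared by at most $s\ge q$ two-qubit gates | $2^q$ | $Ce^{-cq/\log s}$ |
| Product states of $K$ parties | $d^K$ | $Ce^{-c\min(K,\ \log n/\log\log n)}$ |

*Proof.* In every case the maximally mixed state is free, so the precision in Definition 2 is $n^{-2}$. There are $2^{O(q^2)}$ stabilizer states. A Gaussian state is obtained from a Fock state by $O(q^2)$ one-parameter rotations, so $L=O(q^3)$. Discretizing the gates gives $L=O(s(q+\log s))$. Discretizing the tensor factors gives $L=O(d\log^2n)$. The last four rows now follow from Theorem 1.

For MIO, Theorem 1 gives $Cn^{-c/\log\log n}$, which we improve by applying Proposition 1 directly to $B_V$. Here $h_t(g)=\sum_i(|g_i|-t)_+^2$, with independent terms and $P(|g_i|>y)=e^{-y^2/2}$. For fixed $p$ and large $t$, we have $\mathbb E(|g_i|-t)_+^p\asymp t^{-p}e^{-t^2/2}$. Consequently

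$$\kappa_t\asymp ne^{-t^2/2},\qquad H_t\asymp t^{-2}\kappa_t,\qquad\operatorname{Var}h_t\asymp t^{-4}\kappa_t .$$

Let $t<t'\le2t$ and $\tau=(t'^2-t^2)/2$. Since $(y-t)^2\le2(y-t')^2+2\tau^2/t^2$, the correlation of $h_t$ and $h_{t'}$ is at most $C(1+\tau^2)e^{-\tau/2}$. Choose the numbers $t_i^2/2$ in $[\frac12\log n,\frac34\log n]$, spaced by a large constant. For large $n$, Proposition 1 applies with $m\asymp\log n$, $\Lambda=C\log n$ and $\varepsilon=n^{-1/10}$. Lemma 1 concludes the proof. ∎

For coherence, magic and fermionic non-Gaussianity, Theorem 1 also gives generic incomparability of random mixed states of rank $n^{o(1)}$.

### C. Sharpness

**Theorem 2.** Let $n$ be sufficiently large and $(\log n)^{16}\le L\le n$. There is a spanning set $V$ of at most $e^L$ unit vectors in $\mathbb C^n$ for which independent random pure states satisfy

$$P(\psi\to\psi')\ge\exp\left(-C\,\frac{\log n}{\log L}\right).$$

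The proof is in Appendix B. We split $\mathbb C^n$ into about $\log n/\log L$ levels, and make weight on a later level far more valuable than weight on an earlier one. A surplus of the size of a typical fluctuation, passed from each level to the preceding one, then pays for all discrepancies inside that level. Each level thus costs only a constant factor in probability.

Theorems 1 and 2 together prove (1), and they identify the threshold.

**Corollary 2.** Let $L_n\ge\log n$. For random pure states, $P(\psi\to\psi')\to0$ uniformly over all compact spanning sets with $L(V)\le L_n$ if and only if $\log L_n/\log n\to0$.

*Proof.* Sufficiency is Theorem 1. If instead $L_n\ge n^a$ along a subsequence, with $0<a<1$, apply Theorem 2 with $L=n^a$. It gives theories with probability at least $e^{-C/a}$. ∎

## V. Concluding remarks

### A. Bipartite entanglement

Product vectors in $\mathbb C^d\otimes\mathbb C^d$ have description length at least of order $\sqrt n$, which is above the threshold. Proposition 1 still applies, with the Marchenko–Pastur law as the only extra input.

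Here $B_V$ is the operator norm ball, and $h_t(g)=\sum_i(s_i-t)_+^2$, where the $s_i$ are the singular values of $g$. Put $t=\sqrt{2d}\,(2-\eta)$. As $d\to\infty$, the ratios $H_t/D$ and $\kappa_t/D$ converge to limits of order $\eta^{7/2}$ and $\eta^{5/2}$. So $\kappa_t^3/(DH_t^2)$ is of order $\eta^{1/2}$. By Lemma 3, the correlation between the scales $\eta'$ and $\eta$ is asymptotically $O(\eta'^{1/4}\eta^{-9/4})$.

Given any $m$ and $\varepsilon$, a choice $1\gg\eta_1\gg\dots\gg\eta_m$ therefore meets the hypotheses for large $d$. This recovers the balanced case of [3], for all non-entangling channels.

### B. Further questions

The theories of Theorem 2 contain a free state of full rank, but not the maximally mixed state. We do not know whether the threshold rises when that state is required to be free, or when $V$ has an irreducible symmetry group. Theorem 1 also leaves open random states whose rank is a fixed power of $n$.

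## Appendix A: Proof of Proposition 1

We may assume that $\varepsilon$ is smaller than an absolute constant. Let $\sigma_i^2=\operatorname{Var}h_i(g)$. Lemma 3 and (2) give

$$\sigma_i^2\ge2H_i/\Lambda,\qquad\sqrt\Lambda/\sigma_i\le\varepsilon,\qquad\kappa_i/(\sigma_i\sqrt D)\le\varepsilon .$$

*Removing the normalization.* Write $x=\sqrt D\,g/|g|$, and likewise for $x'$. We have $\mathbb E(|g|-\sqrt D)^2\le2$. So, outside an event of probability $2\sqrt\varepsilon$, we have $|x-g|\le\varepsilon^{-1/4}$. Since $D\ge H_i\ge\varepsilon^{-2}$, this implies $|g|\ge\sqrt D/2$. As $\nabla h_i$ is 2-Lipschitz, it also implies

$$|h_i(x)-h_i(g)|\le4\varepsilon^{-1/4}\frac{\langle g,w_{t_i}(g)\rangle}{\sqrt D}+\varepsilon^{-1/2}.$$

The right side is nonnegative and has mean at most $5\sqrt\varepsilon\,\sigma_i$. Apply Markov's inequality, and recall that $1\le\varepsilon\sigma_i$. Outside an event of probability $Cm\sqrt\varepsilon$, the inequalities in the proposition imply

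$$F_i:=\frac{h_i(g)-h_i(g')}{\sqrt2\,\sigma_i}\le0.01\qquad\text{for all }i. \tag{A1}$$

*Normal approximation.* We follow the method of [9, 10]. The vector $F$ is a centred function of $G=(g,g')$, with covariance $\Sigma$. Let $G'$ be an independent copy of $G$, and set

$$T_{ij}(G)=\int_0^1\Big\langle\nabla F_i(G),\ \mathbb E_{G'}(\nabla F_j)\big(uG+\sqrt{1-u^2}\,G'\big)\Big\rangle\,du .$$

The Gaussian covariance identity gives $\mathbb E[F_jf(F)]=\sum_i\mathbb E[T_{ij}\,\partial_if(F)]$ for smooth Lipschitz $f$. In particular $\mathbb E\,T_{ij}=\Sigma_{ij}$.

Let $Z\sim N(0,\Sigma)$ be independent of $F$, and let $\Phi$ be smooth with bounded derivatives. Differentiating $\mathbb E\,\Phi(\sqrt u\,F+\sqrt{1-u}\,Z)$ in $u$ yields

$$|\mathbb E\,\Phi(F)-\mathbb E\,\Phi(Z)|\le\frac12\sum_{i,j}\|\partial_i\partial_j\Phi\|_\infty\sqrt{\operatorname{Var}T_{ij}} .$$

The gradient $\nabla F_i$ is $(\sqrt2/\sigma_i)$-Lipschitz, and $\mathbb E|\nabla F_i|^2=4H_i/\sigma_i^2\le2\Lambda$. By the Gaussian Poincaré inequality,

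$$\sqrt{\operatorname{Var}T_{ij}}\le\big(\mathbb E|\nabla T_{ij}|^2\big)^{1/2}\le2\sqrt\Lambda\,(\sigma_i^{-1}+\sigma_j^{-1})\le4\varepsilon .$$

Take $\Phi(z)=\prod_i\phi(z_i)$, where $\phi$ is a fixed smooth function with values in $[0,1]$, equal to $1$ below $0.01$ and to $0$ above $0.02$. The probability of (A1) is then at most $P(Z_i\le0.02\text{ for all }i)+Cm^2\varepsilon$.

Finally, $\frac23I\le\Sigma\le\frac43I$. So the density of $Z$ is at most $2^{m/2}$ times that of $N(0,\frac43I)$, and

$$P(Z_i\le0.02\text{ for all }i)\le(0.51\sqrt2)^m\le(3/4)^m .\qquad∎$$

## Appendix B: Proof of Theorem 2

Throughout this appendix $n$ is sufficiently large.

### 1. The theory

Put $\ell=\log n$, $Q=\lfloor L^{1/5}\rfloor\ge\ell^3$, $d=Q^4$ and $k=\lfloor n/d\rfloor\ge Q$. Choose $\nu\ge1$ with $Q^\nu\le k<Q^{\nu+1}$. Let $m=2\nu+1$ and

$$(k_1,\dots,k_m)=(1,Q,\dots,Q^{\nu-1},\,k_*,\,Q^{\nu-1},\dots,Q,1),$$

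where $k_*\in[Q^\nu/2,Q^{\nu+1}]$ makes the sum equal to $k$. Neighbouring entries differ by a factor at most $Q^2$. Moreover $m\le C\log n/\log L\le\ell$.

Split the coordinates of $\mathbb C^n$ into $m$ *levels*, with level $j$ consisting of $k_j$ *blocks*. All blocks have dimension $d$, except the single block of level 1, whose dimension lies in $[d,2d)$. Let $n_j$ be the dimension of level $j$, and write $v_j$ for the component of a vector $v$ in that level.

Let $\mathcal V$ be the set of vectors $v$ such that:

- $|v_1|=1$;
- for every $j\ge2$, the component $v_j$ is supported on at most two blocks, and its two block norms add up to at most one.

Let $\mathcal V_0\subset\mathcal V$ be an $n^{-6}$-net. Covering each level separately, we can arrange $\log\#\mathcal V_0\le Cmd\ell\le Q^5\le L$.

Let $S$ multiply level $j$ by $n^{-7(j-1)}$, and define

$$V=\{Sv/|Sv|:v\in\mathcal V_0\}.$$

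Denote by $\Gamma$ and $\Gamma_0$ the convex cones generated by the matrices $vv^\dagger$, for $v$ in $\mathcal V$ and $\mathcal V_0$ respectively. A state $\rho$ is free exactly when $S^{-1}\rho S^{-1}\in\Gamma_0$.

Let $\Pi$ project onto level 1, and put $\Omega=n^{-4}(I+8n\Pi)$. Adding this matrix absorbs small errors.

**Lemma 5.** Let $Y=Y_0+2\Omega+X$, where $Y_0\in\Gamma$ and $X$ is Hermitian with $\|X\|\le n^{-5}$. If $\operatorname{tr}\Pi Y\le2$, then $Y\in\Gamma_0$.

*Proof.* Let $y$ be a unit vector supported on at most two coordinates, and let $f\perp y$ be a unit vector in level 1. Both $y\pm2f$ are multiples of elements of $\mathcal V$, so $yy^\dagger+4ff^\dagger\in\Gamma$. Positive matrices supported on level 1 lie in $\Gamma$. Hence $yy^\dagger+4\Pi\in\Gamma$.

If $X'$ is Hermitian and $\|X'\|\le n^{-5}$, then $I+n^4X'$ is diagonally dominant. It is thus a positive combination of such matrices $yy^\dagger$, with total weight at most $2n$. It follows that $\Omega+X'\in\Gamma$. Applying this twice, $Y-X'\in\Gamma$ for every such $X'$.

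Now let $A$ be Hermitian, with $\|A\|_1=1$ and $v^\dagger Av\ge0$ on $\mathcal V_0$. Then $v^\dagger Av\ge-2\sqrt m\,n^{-6}$ on $\mathcal V$. Write

$$Y-n^{-5}\operatorname{sgn}A=\sum_lp_l\,v^{(l)}v^{(l)\dagger},\qquad p_l\ge0,\quad v^{(l)}\in\mathcal V.$$

Taking the trace against $\Pi$ shows that $\sum_lp_l\le3$. Hence $\operatorname{tr}AY\ge n^{-5}-6\sqrt m\,n^{-6}\ge0$. By Farkas' lemma, $Y\in\Gamma_0$. ∎

In particular $2\Omega\in\Gamma_0$, so $V$ spans $\mathbb C^n$.

### 2. Good pairs

Represent the two random states by vectors $\psi,\psi'$ of norm $\sqrt n$. Let $a_j,b_j\in\mathbb R^{k_j}$ list their block norms in level $j$, in decreasing order. Let $u_j=k_j^{-1/2}(1,\dots,1)$ and $P_j=u_ju_j^\dagger$, and write $x^\perp=(I-P_j)x$. Define

$$\Delta_j=\sum_{i\le j}\big(|b_i|^2-|a_i|^2\big),\qquad\text{so that }\Delta_m=0 .$$

Call the pair *good* if

$$|a_j-b_j|\le\ell,\qquad|a_j^\perp|,\,|b_j^\perp|\le\ell\sqrt{k_j}\le\langle u_j,a_j\rangle,\,\langle u_j,b_j\rangle\qquad(1\le j\le m), \tag{B1}$$

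$$\Delta_j\ge12\ell^2\max\big(\sqrt{k_j},\sqrt{k_{j+1}}\big)\qquad(1\le j<m). \tag{B2}$$

**Lemma 6.** The pair is good with probability at least $c^m$.

*Proof.* Obtain $\psi,\psi'$ by normalizing complex Gaussian vectors $g,g'$ whose coordinates have mean square modulus one. Let $\hat a_j,\hat b_j$ be their ordered block norms. For $j\le\nu+1$ require

$$\frac{|g_j|^2-n_j}{\sqrt{n_j}}\in[-2,-1],\qquad\frac{|g'_j|^2-n_j}{\sqrt{n_j}}\in[1,2],$$

and for $j>\nu+1$ require the same with the intervals exchanged. By the central limit theorem, each level meets its requirement with probability at least $2c$.

A block norm is a Lipschitz function of a Gaussian vector. By Gaussian isoperimetry, it is distributed as an increasing 1-Lipschitz function of one standard normal variable. It is therefore distributed as an increasing $C$-Lipschitz function of $\log U-\log(1-U)$, with $U$ uniform on $[0,1]$.

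For the $i$th smallest of $k_j$ uniform variables, Rényi's representation [12] gives $\operatorname{Var}\log U_{(i)}=\sum_{l=i}^{k_j}l^{-2}\le2/i$. The term $\log(1-U_{(i)})$ is symmetric. Summing the variances of the order statistics, we get $\mathbb E|\hat a_j-\hat b_j|^2\le C\ell$. Also $\mathbb E|\hat a_j^\perp|^2\le k_j$, and likewise for $\hat b_j$. So the further requirements

$$|\hat a_j-\hat b_j|\le\ell/2,\qquad|\hat a_j^\perp|,\,|\hat b_j^\perp|\le\ell\sqrt{k_j}/2$$

fail with probability $O(1/\ell)$. The levels are independent, so all requirements hold with probability at least $c^m$.

On this event $|g|^2,|g'|^2=n+O(\sqrt n)$. Normalization therefore moves the vectors of block norms by $O(1)$. This gives (B1), since

$$\langle u_j,a_j\rangle^2\ge n_j/2-\ell^2k_j\ge\ell^2k_j,$$

and likewise for $b_j$.

Normalization changes the weight of level $j$ by $O(n_j/\sqrt n)$. For $j\ne\nu+1$ this is $o(\sqrt{n_j})$, because $n_j\le2n/Q$. Hence $|b_j|^2-|a_j|^2$ is at least $\sqrt{n_j}$ for $j\le\nu$, and at most $-\sqrt{n_j}$ for $j\ge\nu+2$. Summing from the nearer end,

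$$\Delta_j\ge\sqrt{d\min(k_j,k_{j+1})}\ge Q\max\big(\sqrt{k_j},\sqrt{k_{j+1}}\big).$$

This proves (B2). ∎

It remains to construct a free conversion for every good pair.

### 3. Converting one level

We adjoin a unit vector $\chi$, which carries the surplus from one level to the next. Put $s_j=k_j^{-1/2}$.

**Lemma 7.** For a good pair and $2\le j\le m$, there are a number $\theta_j\in[0,1-1/n]$, an environment $E_j$ with orthonormal vectors $e_j',e_j''$, and an isometry

$$T_j:\mathbb C^{k_j}\oplus\mathbb C\chi\to(\mathbb C^{k_j}\oplus\mathbb C\chi)\otimes E_j$$

with the following properties.

(i) With $e_j=\sqrt{1-s_j}\,e_j'+\sqrt{s_j}\,e_j''$,
$$T_j\big(a_j+\sqrt{\Delta_j}\,\chi\big)=\big(b_j+\sqrt{\Delta_{j-1}}\,\chi\big)\otimes e_j .$$

(ii) For $x\in\mathbb C^{k_j}$, the component of $T_jx$ in $\mathbb C^{k_j}\otimes E_j$ is
$$W_jx=\theta_j\big(\sqrt{1-s_j}\;x\otimes e_j'+\sqrt{s_j}\;P_jx\otimes e_j''\big).$$

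*Proof.* We drop the index $j$ where possible. Let $\alpha=\langle u,a\rangle$ and $\beta=\langle u,b\rangle$, and define $\theta$ by

$$1-\theta=\max\left(\frac{|\alpha-\beta|}{\max(\alpha,\beta)},\ \frac1n\right).$$

By (B1), $1-\theta\le s$. Put

$$G=I-\theta^2\big((1-s)I+sP\big),\qquad\delta=a-\theta\big((1-s)b+sPb\big).$$

For any choice of $e',e''$, we have $G=I-W^\dagger W$ and $\delta=a-W^\dagger(b\otimes e)$. We claim that

$$\delta^\dagger G^{-1}\delta\le\Delta_{j-1}. \tag{B3}$$

The direction $u$ contributes

$$\frac{(\alpha-\theta\beta)^2}{1-\theta^2}=\alpha^2-\beta^2+\frac{(\beta-\theta\alpha)^2}{1-\theta^2}.$$

If $\alpha\le\beta$, then $0\le\alpha-\theta\beta\le\beta/n$. Otherwise $0\le\beta-\theta\alpha\le\alpha/n$. Since $1-\theta^2\ge1/n$ and $\alpha^2,\beta^2\le n$, the contribution is at most $(\alpha^2-\beta^2)_++1$.

On the complement of $u$ we have $G\ge s$, and $|\delta^\perp|\le|a-b|+2s|b^\perp|\le3\ell$. This part contributes at most $9\ell^2\sqrt{k_j}$.

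By (B1), $\alpha^2-\beta^2\le\Delta_{j-1}-\Delta_j+2\ell^2\sqrt{k_j}$. Altogether,

$$\delta^\dagger G^{-1}\delta\le(\Delta_{j-1}-\Delta_j)_++12\ell^2\sqrt{k_j}.$$

For $j<m$, (B2) now gives (B3). For $j=m$ we have $k_m=1$ and $\alpha^2-\beta^2=\Delta_{m-1}\ge2$. Then $\theta=\beta/\alpha$, and (B3) is an equality.

Let $E=\mathbb C^{k_j}\oplus\mathbb C$. By (B3), there is a unit vector $e\in E$ whose first component is $G^{-1/2}\delta/\sqrt{\Delta_{j-1}}$. Choose orthonormal $e',e''$ with $e=\sqrt{1-s}\,e'+\sqrt s\,e''$. Define an isometry on $\mathbb C^{k_j}$ by

$$Tx=Wx+\chi\otimes(G^{1/2}x,0).$$

The target $y=(b+\sqrt{\Delta_{j-1}}\,\chi)\otimes e$ satisfies $T^\dagger y=(a-\delta)+\delta=a$. Hence $y-Ta$ is orthogonal to the range of $T$, and its squared norm is $|y|^2-|a|^2=\Delta_j$. Set $T\chi=(y-Ta)/\sqrt{\Delta_j}$. For $j=m$, let $T\chi$ be any unit vector orthogonal to the range. ∎

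### 4. The channel

The space $\mathbb C^k=\bigoplus_j\mathbb C^{k_j}$ has one basis vector $|i\rangle$ per block, and $|1\rangle$ spans level 1. Let $R,R':\mathbb C^k\to\mathbb C^n$ send these vectors to the normalized block components of $\psi,\psi'$, ordered as above. Thus $Ra=\psi$ and $R'b=\psi'$. Let $\Pi_i$ project onto the block containing $R|i\rangle$. Put

$$\theta_1=a_1/b_1,\qquad p=1-\theta_1^2=\Delta_1/b_1^2\ge1/n .$$

The channel $\mathcal E$ consists of three steps.

1. Apply the channel $\mathcal D(\rho)=R^\dagger\rho R+\sum_i\operatorname{tr}[\Pi_i(I-RR^\dagger)\rho]\,|i\rangle\langle i|$.

2. On $\mathbb C^k\oplus\mathbb C\chi$, apply $T_m,T_{m-1},\dots,T_2$ in this order, letting $T_j$ act as $x\mapsto x\otimes e_j$ on the other levels. Then apply the rotation $|1\rangle\mapsto\theta_1|1\rangle-\sqrt p\,\chi$, $\ \chi\mapsto\sqrt p\,|1\rangle+\theta_1\chi$. Call the total isometry $T$, and discard the environments.

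3. Apply $X\mapsto R'XR'^\dagger+(\chi^\dagger X\chi)\,\omega$, where $R'\chi=0$.

The state $\omega$ is defined by

$$p\,\omega=(p-\tau)R'|1\rangle\langle1|R'^\dagger+S\big(R'NR'^\dagger+2\Omega\big)S,\qquad N=\bigoplus_{j\ge2}\frac{\theta_j^2s_j}{2k_j}(I-P_j).$$

Here $\tau$ is the trace of the second term. It is $O(n^{-2})$, so $\tau\le1/n\le p$ and $\omega$ is indeed a state.

The first step sends $\psi$ to $a$. The second sends $a$ to $b$, by Lemma 7(i). The third sends $b$ to $\psi'$.

### 5. The channel is free

Fix $v\in\mathcal V$. We must show that $Y=S^{-1}\mathcal E(Svv^\dagger S)S^{-1}$ lies in $\Gamma_0$. Note that $\operatorname{tr}\Pi Y\le|Sv|^2\le2$.

Let $S$ act on the levels of $\mathbb C^k$ by the same factors as before, with $S\chi=\chi$. Then $\mathcal D$ commutes with conjugation by $S$. Moreover $\mathcal D(vv^\dagger)=\mathbb E\,zz^\dagger$, where the coordinates of $z$ are independent, and the $i$th has modulus $|\Pi_iv|$ and mean $\langle i|R^\dagger v\rangle$.

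Fix a value of $z$, with level components $z_j$. Then $|z_1|=1$. For $j\ge2$, the vector $z_j$ has at most two nonzero entries, and their moduli add up to at most one.

By Lemma 7(ii), the part of $Tz_j$ other than $W_jz_j$ lies in earlier levels or along $\chi$. Conjugation by $S$ multiplies its norm by at most $n^{-7}$. Therefore

$$S^{-1}TSz=z_1\big(\theta_1|1\rangle-\sqrt p\,\chi\big)+\sum_{j\ge2}W_jz_j+\xi,\qquad|\xi|\le mn^{-7},$$

where each environment not displayed is in its state $e_j$.

The rescaled third step increases trace norms by a factor at most $\operatorname{tr}(S^{-1}\omega S^{-1})\le2mn$. So the terms containing $\xi$ contribute to the output a matrix of norm at most $6m^3n^{-6}\le n^{-5}$. The other terms contribute

$$R'\Big(\mathbb E\,yy^\dagger+(p-\tau)|1\rangle\langle1|+N\Big)R'^\dagger+2\Omega. \tag{B4}$$

Here $y$ is a random vector with independent level components. We have $y_1=\theta_1z_1$. For $j\ge2$, the component $y_j$ equals $\theta_jz_j$ with probability $1-s_j$, and $\theta_jP_jz_j$ with probability $s_j$.

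The vector $P_jz_j$ need not be sparse. We replace it by a sparse random vector with the same mean, in the manner of Maurey's empirical method [13]. Define $\tilde y$, with independent level components, as follows.

- Let $\tilde y_1$ have modulus $\sqrt{1-\tau}$ and mean $\theta_1z_1$. This is possible because $\theta_1^2\le1-\tau$.
- For $j\ge2$, write the sum of the entries of $z_j$ as $(\zeta+\zeta')/2$, with $|\zeta|=|\zeta'|=1$. With probability $1-s_j$, let $\tilde y_j=\theta_jz_j$. Otherwise let $\tilde y_j=\theta_j(\zeta|i\rangle+\zeta'|i'\rangle)/2$, where $i,i'$ are independent uniform indices of level $j$.

The last alternative has mean $\theta_jP_jz_j$ and covariance $\theta_j^2(I-P_j)/(2k_j)$. This covariance does not depend on $z$, which is why the fixed state $\omega$ can supply it. We obtain

$$\mathbb E\,\tilde y\tilde y^\dagger=\mathbb E\,yy^\dagger+(p-\tau)|1\rangle\langle1|+N .$$

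For $j\ge2$, each $\tilde y_j$ has at most two nonzero entries, and their moduli add up to at most $\theta_j\le1-1/n\le|\tilde y_1|$. So $R'\tilde y$ is always a multiple of an element of $\mathcal V$, and (B4) lies in $\Gamma+2\Omega$.

Averaging over $z$ and applying Lemma 5 gives $Y\in\Gamma_0$. Thus $\mathcal E$ is free, and every good pair is convertible. By Lemma 6,

$$P(\psi\to\psi')\ge c^m\ge\exp(-C\log n/\log L).\qquad∎$$

## References

[1] M. A. Nielsen, Phys. Rev. Lett. **83**, 436 (1999).

[2] F. D. Cunden, P. Facchi, G. Florio and G. Gramegna, *Generic aspects of the resource theory of quantum coherence*, arXiv:2010.06533.

[3] V. Jain, M. Kwan and M. Michelen, *Entangled states are typically incomparable*, arXiv:2406.03335.

[4] F. D. Cunden, J. Czartowski, G. Gramegna and A. de Oliveira Junior, *Relative volume of comparable pairs under semigroup majorization*, arXiv:2410.23196.

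[5] D. Sauerwein, N. R. Wallach, G. Gour and B. Kraus, Phys. Rev. X **8**, 031020 (2018).

[6] P. Contreras-Tejada, C. Palazuelos and J. I. de Vicente, Phys. Rev. Lett. **122**, 120503 (2019).

[7] J. Ao, J. I. de Vicente and A. Streltsov, *Total ordering of resources: a quantum-classical separation*, arXiv:2610.08062.

[8] B. Regula, K. Bu, R. Takagi and Z.-W. Liu, *Benchmarking one-shot distillation in general quantum resource theories*, arXiv:1909.11677.

[9] L. Goldstein, I. Nourdin and G. Peccati, *Gaussian phase transitions and conic intrinsic volumes: Steining the Steiner formula*, arXiv:1411.6265.

[10] S. Chatterjee, Probab. Theory Relat. Fields **143**, 1 (2009); I. Nourdin, G. Peccati and G. Reinert, J. Funct. Anal. **257**, 593 (2009).

[11] M. Meyer and M. Woodroofe, Ann. Statist. **28**, 1083 (2000).

[12] A. Rényi, Acta Math. Acad. Sci. Hungar. **4**, 191 (1953).

[13] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique (1980–81).
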